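# Curvature Lowers the Query Complexity of Riemannian Zeroth-order Optimization: Tight Bounds on Symmetric Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Curvature usually enters the complexity of Riemannian optimization as a penalty. We show that it has the opposite effect when stationary points of a nonconvex function are sought from function values. Suppose only that the Hessian is $\rho$-Lipschitz and the initial gap is at most $\Delta$. On a $d$-dimensional irreducible symmetric space with largest absolute sectional curvature $K$, we find an $\epsilon$-stationary point with $\mathcal O(d\Delta\rho^{3/4}K^{-1/4}\epsilon^{-7/4})$ queries. This covers spheres, hyperbolic spaces, Grassmannians, rotation groups and positive definite matrices of unit determinant. No Lipschitz constant of the gradient is needed, whereas in flat space the same task costs $\Omega(d^2)$ queries. For gaps up to the natural scale $\rho K^{-3/2}$, we prove a matching lower bound against all randomized algorithms on each of these spaces, and we determine the transition to the flat case up to absolute constants. Finally, we exhibit a symmetric space on which $\tilde{\mathcal O}(d)$ function values suffice although $\Omega(d^{1/9})$ exact gradients are necessary. There, imitating a first-order method by finite differences is polynomially suboptimal.

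## 1 Introduction

Objectives defined by simulations or experiments often have variables that are directions, subspaces, rotations or covariance matrices. This leads to the problem

$$\min_{x\in\mathcal M} f(x), \tag{1}$$

where $\mathcal M$ is a $d$-dimensional Riemannian manifold and the nonconvex function $f$ can only be evaluated. Li et al. (2023) found an $\epsilon$-stationary point of (1) with $\mathcal O(d\epsilon^{-2})$ queries. He et al. (2024) reduced this to $\mathcal O(d\epsilon^{-7/4})$ when the gradient is $\ell$-Lipschitz and the Hessian is $\rho$-Lipschitz, reaching the Euclidean rate of Zhang & Gu (2023).

The Euclidean rate is commonly treated as the best one can hope for. Negative curvature obstructs acceleration for geodesically convex functions (Hamilton & Moitra, 2021; Criscitiello & Boumal, 2022b). In the nonconvex case, the bound of Criscitiello & Boumal (2022a) deteriorates as curvature grows. Whether curvature should affect nonconvex complexity at all was asked by Criscitiello & Boumal (2019). We study the following question: *on a given curved manifold, how many function values does problem (1) really require?*

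The answer decreases with curvature. Covariant derivatives do not commute, so a bound on the third derivative also restricts the first two. On matrix manifolds, which contain many flat planes, this controls the typical eigenvalue of the Hessian much better than the largest one. A zeroth-order method can exploit the difference.

**Table 1.** Function queries for first-order stationarity, with $\Delta=1$. A dagger marks a gradient method run through finite differences. The lower bounds hold in the range of Theorem 4.3, with $d\ge(\rho/K\epsilon)^{3/4}$ in the last row.

| Result | Space | Needs $\ell$ | Queries |
|---|---|---|---|
| Li et al. (2023) | manifold | yes | $\mathcal O(d\epsilon^{-2})$ |
| He et al. (2024) | manifold | yes | $\mathcal O(d\epsilon^{-7/4})$ |
| Criscitiello & Boumal (2022a)† | bounded curvature and its derivative | yes | $\tilde{\mathcal O}(d\ell^{1/2}(\rho+\ell\sqrt K)^{1/4}\epsilon^{-7/4})$ |
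| Chen et al. (2026)† | $\mathbb R^d$ | no | $\mathcal O(d^{4/3}\rho^{1/2}\epsilon^{-3/2}+d^2)$ |
| Flat benchmark (Theorem 4.3) | $\mathbb R^d$ | no | $\Omega(d^{4/3}\rho^{1/2}\epsilon^{-3/2}+d^2)$ |
| **This work** | **symmetric space** | **no** | $\boldsymbol{\Theta(d\rho^{3/4}K^{-1/4}\epsilon^{-7/4})}$ |

**Contributions.**

- We prove that on a symmetric space of curvature scale $K$, the root mean square eigenvalue of a $\rho$-Lipschitz Hessian is at most $2\rho/\sqrt K$ (Theorem 4.1).
- We give an accelerated zeroth-order algorithm whose cost depends only on this mean. It works on every complete manifold, has no logarithmic factors, and uses a smoothing parameter of order $\sqrt{\epsilon/(\rho d)}$ (Theorem 4.2).
- We prove a matching randomized lower bound on each of these spaces, compact or not, with absolute constants (Theorem 4.3).
- We show that curvature can make the function value complexity polynomially smaller than $d$ times the gradient complexity (Theorem 4.4).

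## 2 Preliminaries: Optimization over Manifolds

We follow Boumal (2023) and Helgason (1978). Throughout, $\mathcal M$ is complete and $d\ge2$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Tensor norms are operator norms, and $\|\cdot\|_F$ is the Frobenius norm. We write $\mathcal R$ for the curvature tensor and $\mathsf P_s$ for parallel transport along $t\mapsto\operatorname{Exp}_x(ts)$, $0\le t\le1$.

The quadratic model of $f$ at $x$ is

$$q_x(s)=\langle\operatorname{grad}f(x),s\rangle+\tfrac12\langle\operatorname{Hess}f(x)s,s\rangle .$$

If $\|\nabla^3f\|\le\rho$, then the Hessian, read in a parallel frame, is $\rho$-Lipschitz along every unit-speed curve. Integration along geodesics gives

$$|f(\operatorname{Exp}_xs)-f(x)-q_x(s)|\le\tfrac\rho6\|s\|^3,\qquad \|\mathsf P_s^{-1}\operatorname{grad}f(\operatorname{Exp}_xs)-\nabla q_x(s)\|\le\tfrac\rho2\|s\|^2. \tag{2}$$

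**Definition 2.1.** Given a starting point $x_0$, a point $x$ is an *$\epsilon$-solution* if $\|\operatorname{grad}f(x)\|\le\epsilon$ and $f(x)\le f(x_0)+\sqrt{\epsilon^3/\rho}$.

The second condition excludes stationary points far above the starting value, such as maximizers on a compact manifold.

In a symmetric space, parallel transport preserves $\mathcal R$. The space is irreducible if its restricted holonomy group acts irreducibly on a tangent space.

**Definition 2.2.** A *symmetric space of curvature scale $K>0$* is a product of one or more irreducible symmetric spaces, each with largest absolute sectional curvature $K$ and injectivity radius at least $K^{-1/2}$. We assign scale $K=0$ to $\mathbb R^d$.

The condition on the injectivity radius is used only for lower bounds. It holds for all simply connected symmetric spaces, and for real Grassmannians and rotation groups.

## 3 Riemannian Zeroth-order Momentum Algorithm

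### 3.1 Review of the tangent space step

The method of He et al. (2024) runs accelerated gradient descent in one tangent space until it either gains about $\epsilon^{3/2}$ in value or finds a small gradient. Every inner iteration estimates a full gradient with $2d$ queries, and the largest Hessian eigenvalue limits its step size. We instead update the momentum after each single directional measurement. The step size is then limited only by the diagonal of the Hessian in a random basis.

### 3.2 The algorithm design

Rescale the metric and the objective so that $\rho=1/32$ and $\epsilon=32$. In these units, $\sqrt{\rho\epsilon}=1$ and $\sqrt{\epsilon^3/\rho}=1024$. Set $\mu=1/(2\sqrt d)$.

**Definition 3.1.** For $s\ne0$, let $f_\pm=f(\operatorname{Exp}_x(\pm\mu s/\|s\|))$ and

$$\hat q_x(s)=\|s\|\,\frac{f_+-f_-}{2\mu}+\frac{\|s\|^2}2\,\frac{f_++f_--2f(x)}{\mu^2},\qquad \hat q_x(0)=0 .$$

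Any quadratic $q$ satisfies

$$\partial_iq(y)=\tfrac12[q(y+e_i)-q(y-e_i)],\qquad \partial_i\partial_jq=\tfrac14[q(e_i+e_j)+q(-e_i-e_j)-q(e_i-e_j)-q(e_j-e_i)].$$

All estimated derivatives below are obtained by substituting $\hat q_x$ for $q_x$ in these identities. Each scalar costs $\mathcal O(1)$ queries.

The algorithm has a parameter $k\ge2$. Option I is the method that benefits from curvature. Option II occasionally estimates the whole Hessian and is preferable when $d$ is small. We write $\hat H^+$ for the operator that inverts $\hat H$ on its eigenspaces with $|\lambda|\ge k$ and vanishes on the others.

**Algorithm 1 (Riemannian zeroth-order momentum).** Start from $x=x_0$ and $\hat H=0$. In rounds $0,1,2,\dots$:

1. *Option I:* keep $\hat H=0$. *Option II:* if $\lceil k\rceil$ divides the round number, set $\hat H$ to the estimated Hessian at $x$.
2. Put $Z=(I+|\hat H|/k)^{-1/2}$. Run Subroutine 1 on $q(y)=q_x(Zy)$ to obtain $(y,\bar y)$.
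3. Let $\hat g$ be the estimate of $\nabla q_x(Z\bar y)$, and put $s=Z\bar y-\hat H^+\hat g$.
4. Return $\operatorname{Exp}_xs$ if its estimated gradient norm is at most $20$ and its value is at most $f(x)+1024$.
5. Move to the point of least value among $x$, $\operatorname{Exp}_x(Zy)$ and, if $\|s\|\le5$, $\operatorname{Exp}_x(-s)$. Parallel transport $\hat H$ along the move.

**Subroutine 1 (Tangent space momentum step).** Put $m=\sqrt{20k}$.

1. Draw uniformly random orthonormal bases until all estimated $\partial_i^2q$ are at most $4k$.
2. Start from $y=v=0$, and give each coordinate an independent Poisson clock of rate $m$. Between rings, $\dot y=v$ and $\dot v=0$.
3. When clock $i$ rings, let $\delta_i$ be the estimate of $\partial_iq(y)/m$, clipped to $[-1,1]$. Update $v\leftarrow v-\delta_ie_i$ and $y\leftarrow y-\frac2m\delta_ie_i$.
4. Stop at the first time $\sigma$ at which $\|v\|>1$, or at $\sigma=1$ if this has not happened. Return $y(\sigma)$ and $\bar y=\int_0^\sigma y\,dt$.

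## 4 Complexity Analysis

### 4.1 Assumptions

**Assumption 4.1.** The function $f$ is $C^3$, with $\|\nabla^3f\|\le\rho$ and $f(x_0)-\inf f\le\Delta$.

**Assumption 4.2.** We have $\|\operatorname{Hess}f\|\le\ell$ for some $\ell\in(0,\infty]$.

Our main interest is $\ell=\infty$, when the second assumption is empty. Appendix B discusses both. We write

$$T=\Delta\rho^{1/2}\epsilon^{-3/2}.$$

### 4.2 Upper bounds

The proofs for this subsection are in Appendix E.

**Theorem 4.1.** *Suppose $\|\nabla^3f\|\le\rho$ and $K>0$.*

*(a) If every tangent vector of $\mathcal M$ lies in a plane of absolute sectional curvature at least $K$, then $\|\operatorname{grad}f\|\le2\rho/K$ and $\|\operatorname{Hess}f\|\le2\rho/\sqrt K$.*

*(b) If $\mathcal M$ is a symmetric space of curvature scale $K$, then $\|\operatorname{Hess}f\|_F\le2\rho\sqrt{d/K}$.*

Part (a) needs no symmetry. It applies, for example, whenever $|\operatorname{Ric}(u,u)|\ge(d-1)K$ for all unit vectors $u$.

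**Theorem 4.2.** *Let $\mathcal M$ be any complete manifold. Suppose Assumption 4.1 holds with $T\ge1$, and $\|\operatorname{Hess}f\|_F\le\kappa\sqrt{\rho\epsilon d}$ for some $\kappa\in[1,\infty]$. Algorithm 1 returns an $\epsilon$-solution almost surely. Its expected number of queries is*

- *$\mathcal O(dT\sqrt\kappa)$ with Option I and $k=\max\{2,\kappa\}$, if $\kappa<\infty$;*
- *$\mathcal O(d^{4/3}T+d^2)$ with Option II and $k=\max\{2,d^{2/3}\}$.*

*In the original units, the smoothing parameter is $\mu=\frac1{64}\sqrt{\epsilon/(\rho d)}$.*

### 4.3 Lower bounds

Fix $\mathcal M$ and $x_0$. Let $\mathsf N$ be the least $N$ for which some randomized algorithm, using at most $N$ exact function values, returns an $\epsilon$-solution with probability at least $2/3$ for every $f$ satisfying Assumptions 4.1 and 4.2. The algorithm knows the manifold and all parameters. Its queries and its output may be any measurable functions of its seed and of the earlier answers.

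**Theorem 4.3.** *Let $\mathcal M$ be a symmetric space of curvature scale $K\ge0$, and put*

$$\kappa=\frac{\min\{\ell,\ \rho/\sqrt K\}}{\sqrt{\rho\epsilon}} .$$

*If $C\log^2d\le T\le\min\{\kappa^3,e^{d/C}\}$, then, with absolute constants,*

$$\mathsf N=\Theta\Big(\min\big\{dT\sqrt\kappa,\ \ d^{4/3}T+d^2\big\}\Big). \tag{3}$$

*The upper bound needs only $T,\kappa\ge1$.*

**Remark 4.1.** Let $\ell=\infty$. For $d\ge(\rho/K\epsilon)^{3/4}$, formula (3) becomes

$$\mathsf N=\Theta\big(d\,\Delta\,\rho^{3/4}K^{-1/4}\epsilon^{-7/4}\big),$$

while $K=0$ gives $\mathsf N=\Omega(d^2)$. The condition $T\le\kappa^3$ reads $\Delta\le\rho K^{-3/2}$. On a sphere this loses only a constant, because Theorem 4.1(a) bounds the oscillation of $f$ by $2\pi\rho K^{-3/2}$.

**Why not estimate gradients?** On a sphere, Theorem 4.1(a) supplies a Lipschitz constant for the gradient, and finite-difference versions of gradient methods can use it. In higher rank, this approach can lose a power of the dimension.

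**Theorem 4.4.** *Let $\mathcal M$ be the product of $d/2$ hyperbolic planes of curvature $-1$. Take $\rho=\Delta=1$, $\ell=\infty$ and $\epsilon=\log^{-2}d$, with $d$ large. Then $\mathcal O(d\log^{7/2}d)$ function values suffice to find an $\epsilon$-solution with probability $2/3$. An algorithm whose queries return both $f$ and $\operatorname{grad}f$ needs $\Omega(d^{1/9})$ queries.*

Thus any first-order method, charged $d$ function values per gradient, costs $\Omega(d^{10/9})$ on this space.

Both theorems are proved in Appendix F. The hard function forces the algorithm to solve about $T$ ill-conditioned linear systems, one after another. We show that scalar measurements cannot share the work between these systems. We then fit the entire construction into a ball of radius $\mathcal O(K^{-1/2})$.

## 5 Conclusions

On symmetric spaces, a Lipschitz Hessian alone yields the accelerated zeroth-order rate. The effective smoothness constant is $\rho/\sqrt K$, where $K$ is the largest absolute curvature, and the resulting bound is tight. Two questions remain open here. Our lower bound does not grow beyond $\Delta=\rho K^{-3/2}$, although larger gaps are possible on noncompact spaces and in high rank. It also applies to second-order stationary points, but our upper bound is proved only for first-order ones.

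## A Further Related Work

**Algorithms.** Agarwal et al. (2021) use the curvature-free inequalities (2) to analyze cubic regularization. Subroutine 1 combines the Poisson clocks of Even et al. (2021) with the frictionless momentum and averaging of Marumo & Takeda (2024). Hermant et al. (2026) study continuized momentum with full gradients under a Lipschitz Hessian. In $\mathbb R^d$, Yue et al. (2023) show that accelerated zeroth-order methods benefit from an assumed bound on the Hessian spectrum; see also Peng et al. (2026). In our setting the geometry supplies that bound. Option II follows the lazy Hessian methods of Doikov et al. (2023), Adil et al. (2025) and Chen et al. (2026), and its rate in flat space follows from the last of these.

**Lower bounds.** Gated chains go back to Carmon et al. (2020). The Euclidean $\Omega(\epsilon^{-7/4})$ gradient bound is due to Zhou (2026), and to Zhang et al. (2026) for randomized methods. Xia & Yuan (2026) obtain $\Omega(d\epsilon^{-2})$ function values without Hessian regularity.

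Two works are closest to our proof. Wu et al. (2026) prove an $\Omega(Td^{1/3})$ gradient bound in $\mathbb R^d$. They use sequential tasks that share a Wishart matrix, a forking argument and a hierarchy of hidden centers, and our construction has the same outline. Dorn et al. (2026) treat function values of a single convex Wishart quadratic, an ensemble used for gradient queries by Braverman et al. (2020). They describe the posterior as a restriction to an affine slice and bound the norm of its mean inverse. Lemma F.2 uses the same description but controls the whole spectrum, which is needed for many systems. Ou et al. (2026) construct multiscale hidden paths in bounded domains of fixed dimension.

## B Discussion of Assumptions

Assumption 4.1 is the $C^3$ form of the usual intrinsic Lipschitz condition on the Hessian. Our results compare manifolds at equal $\rho$. For a particular objective, such as the restriction of an ambient function, $\rho$ may itself depend on the geometry.

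He et al. (2024) impose their Lipschitz conditions on pullbacks. By Lemma C.1 and (6) below, our hard functions also satisfy those conditions, with constants $C\ell$ and $C\rho$, for the exponential map on balls of radius $c/\sqrt K$. Their rate $d\epsilon^{-7/4}$ is therefore optimal in high dimension on each space of Definition 2.2. The lower bound remains valid if the tolerance on the value in Definition 2.1 is raised to $c\Delta$.

## C Auxiliary Lemmas

We use the following published facts.

**(P1)** (Muirhead, 1982.) Let $\alpha\ge1$ be an integer and $\nu=\alpha+(n+1)/2$. Let $\mathcal W_\alpha$ be the law on positive definite $n\times n$ matrices with density proportional to $\det(A)^\alpha e^{-\operatorname{tr}A}$. It is the law of $X^\top X/2$ for a standard Gaussian $X\in\mathbb R^{(n+2\alpha+1)\times n}$. Moreover, $\mathbb EA=\nu I$, $\mathbb EA^{-1}=I/\alpha$, and $\mathbb Ee^{-\langle S,A\rangle}=\det(I+S)^{-\nu}$ for $S\succ-I$.

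**(P2)** (Davidson & Szarek, 2001; Rudelson & Vershynin, 2009; Szarek, 1991.) Let $X\in\mathbb R^{N\times n}$ be standard Gaussian.

- For fixed $S$, $\mathbb E\|SX\|\le\|S\|_F+\sqrt n\|S\|$.
- If $C\le n\le N\le2n$, all singular values lie in $[c(N-n+1)/\sqrt n,\ C\sqrt n]$ with probability at least $0.99$.
- If $N=n$ and $j\le n/2$, the $j$-th smallest singular value is at most $Cj/\sqrt n$ with probability at least $1-Ce^{-cj^2}$.

**(P3)** (Brascamp & Lieb, 1976.) Marginals of log-concave functions are log-concave. A probability density $e^{-V}$ on an open convex set, with $\nabla^2V\succ0$, satisfies $\operatorname{Var}\phi\le\mathbb E\langle(\nabla^2V)^{-1}\nabla\phi,\nabla\phi\rangle$.

**(P4)** (Ledoux, 2001, Section 3.1.) If a real random variable $Y$ satisfies $\operatorname{Var}\phi(Y)\le\alpha^{-1}\mathbb E\phi'(Y)^2$ for all smooth bounded Lipschitz $\phi$, then $\Pr(Y>\operatorname{median}Y+r)\le e^{-r\sqrt\alpha/3}$.

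**Lemma C.1.** *Let $\mathcal M$ have curvature scale $K>0$, and let $\hat f=f\circ\operatorname{Exp}_o$. For $\|s\|\le c/\sqrt K$, the singular values of $\mathrm D\operatorname{Exp}_o(s)$ lie in $[1/2,2]$, and for $j=1,2,3$,*

$$\|\nabla^jf(\operatorname{Exp}_os)\|\le C\sum_{i=1}^jK^{(j-i)/2}\|\mathrm D^i\hat f(s)\| .$$

*The same inequality holds with the two kinds of derivatives exchanged.*

*Proof.* Since $\mathcal R$ is parallel, the Jacobi equation gives

$$\mathrm D\operatorname{Exp}_o(s)=\mathsf P_s\sum_{i\ge0}\frac{(-\mathcal R(\cdot,s)s)^i}{(2i+1)!}.$$

Polarization gives $\|\mathcal R\|\le CK$. Hence the metric $G(s)$ in normal coordinates is within $1/2$ of $I$, and termwise differentiation gives $\|\mathrm D^iG\|\le CK^{i/2}$ for $i=1,2$. By the Koszul formula, the Christoffel map satisfies $\|\Gamma\|\le C\sqrt K$ and $\|\mathrm D\Gamma\|\le CK$. Now use $\nabla^2f=\mathrm D^2\hat f-\mathrm D\hat f\circ\Gamma$ and differentiate covariantly once more. No traces occur, so the constants do not depend on $d$. Solving these identities for $\mathrm D^j\hat f$ gives the reverse bounds. ∎

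## D Approximation Error of the Estimator

**Lemma D.1.** *Use the units of Section 3.2, and let $q(y)=q_x(Zy)$ with $\|Z\|\le1$. For $\|y\|\le2$, the estimate of $\nabla q(y)$ has error at most $1/32$. The estimate of $\nabla^2q$ has entrywise error at most $1/32$ and operator norm error at most $\sqrt d/32$.*

*Proof.* For $\|s\|\le3$, inequality (2) gives

$$|\hat q_x(s)-q_x(s)|\le\tfrac\rho6\big(\mu^2\|s\|+\mu\|s\|^2\big)\le\mu/16 .$$

So each estimated scalar has error at most $\mu/16=1/(32\sqrt d)$. ∎

## E Proofs of the Upper Bounds

### E.1 Proof of Theorem 4.1

The Ricci identity gives, for unit vectors $u,v,w$,

$$|\langle\operatorname{grad}f,\mathcal R(u,v)w\rangle|=|\nabla^3f(u,v,w)-\nabla^3f(v,u,w)|\le2\rho. \tag{4}$$

Call a unit vector $e\in\mathrm T_x\mathcal M$ *rigid* if, along every unit-speed geodesic $\gamma$ through $x$, its parallel translate satisfies $|h(t)|\le2\rho/K$, where $h(t)=\langle\operatorname{grad}f(\gamma(t)),e(t)\rangle$. Since $|h''|\le\rho$, Taylor expansion at $\pm t$ gives

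$$|h'(0)|\le\frac{2\rho}{Kt}+\frac{\rho t}2 .$$

Take $t=2/\sqrt K$. As $h'(0)=\langle\operatorname{Hess}f(x)e,\gamma'(0)\rangle$ and $\gamma'(0)$ is arbitrary, every rigid $e$ satisfies

$$\|\operatorname{Hess}f(x)e\|\le2\rho/\sqrt K. \tag{5}$$

(a) Let $u$ be the direction of the gradient, and let $v\perp u$ span with it a plane of absolute curvature at least $K$. Then (4) with $w=v$ gives $K\|\operatorname{grad}f\|\le2\rho$. Every unit vector is therefore rigid, and (5) finishes the proof.

(b) Fix an irreducible factor, of dimension $d'$. Let $e,v$ be orthonormal vectors tangent to it that span a plane of curvature $\pm K$. The vector $e$ extremizes the Rayleigh quotient of the symmetric operator $\mathcal R(\cdot,v)v$, so $\mathcal R(e,v)v=\pm Ke$. Parallel transport preserves this identity. By (4), $Oe$ is rigid for every element $O$ of the factor's restricted holonomy group.

The Haar average of $(Oe)(Oe)^\top$ is symmetric, has trace one and commutes with this compact group. By irreducibility it equals $\Pi/d'$, where $\Pi$ projects onto the tangent space of the factor. Averaging the square of (5) gives $\|\operatorname{Hess}f(x)\Pi\|_F^2\le4d'\rho^2/K$. Sum over the factors. ∎

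### E.2 Tangent space step: decrease or small gradient

**Lemma E.1.** *Suppose $\|\nabla^2q\|_F\le k\sqrt d$. Subroutine 1 uses $\mathcal O(d\sqrt k)$ queries in expectation, and both outputs have norm at most $2$. Either $\mathbb Eq(y(\sigma))\le-3/16$, or $\|\nabla q(\bar y)\|\le3.5$ with probability at least $1/2$.*

*Proof.* For a uniform unit vector $u$, the variable $u^\top\nabla^2q\,u$ has mean at most $k$ and variance at most $2k^2/d$. By Chebyshev's inequality and a union bound, all diagonal entries are at most $3k$ with probability at least $1/2$. So Step 1 draws at most two bases on average, and the accepted basis satisfies $\partial_i^2q\le5k=m^2/4$. The expected number of rings is at most $dm$. The identity $y(t)=\int_0^tv+\frac2mv(t)$ gives $\|y(t)\|\le2$ up to time $\sigma$.

Let $\delta=\delta(y)$ be the vector of all clipped estimates, and write

$$\nabla q(y)=m\delta+\chi+\zeta .$$

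Here $\chi$ is the part removed by clipping, so $\langle\delta,\chi\rangle=\|\chi\|_1$. The estimation error satisfies $\|\zeta\|\le1/32$. While $\|v\|\le1$, the generator of the process, applied to $q(y)+\frac12\|v\|^2$, equals

$$\begin{aligned}
&\langle\nabla q,v\rangle+m\sum_i\Big(-\frac2m\delta_i\partial_iq+\frac2{m^2}\delta_i^2\,\partial_i^2q-\delta_iv_i+\frac12\delta_i^2\Big)\\
&\qquad\le\langle\chi+\zeta,\,v-2\delta\rangle-m\|\delta\|^2\ \le\ -\frac m2\|\delta\|^2-\|\chi\|_1+\frac1{16}.
\end{aligned}$$

The stopped martingale $U=v(\sigma)+\int_0^\sigma m\delta\,dt$ has $\mathbb E\|U\|^2=\mathbb E\int_0^\sigma m\|\delta\|^2dt$. Put $X=\int_0^\sigma\|\chi\|_1dt$. Dynkin's formula gives

$$\tfrac12\,\mathbb E\big[\|v(\sigma)\|^2+\|U\|^2+X\big]\le\tfrac1{16}-\mathbb Eq(y(\sigma)).$$

If $\mathbb Eq(y(\sigma))>-3/16$, then with probability at least $1/2$ all three terms in the bracket are at most one. On that event $\sigma=1$. Since $\nabla q$ is affine,

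$$\nabla q(\bar y)=U-v(1)+\int_0^1(\chi+\zeta)\,dt,$$

which has norm at most $3.5$. ∎

### E.3 Proof of Theorem 4.2

Write $H=\operatorname{Hess}f(x)$. In Option I, $Z=I$ and Lemma E.1 applies directly. In Option II, at most $k$ moves of length at most $5$ have occurred since $\hat H$ was estimated. Thus

$$\|H-\hat H\|\le\sqrt d/32+5k/32\le k .$$

It follows that $\pm H\preceq|\hat H|+kI$, so $\|ZHZ\|\le k$ and the lemma applies again.

Under the first alternative of the lemma, (2) shows that the expected value at $\operatorname{Exp}_x(Zy)$ is at most $f(x)-3/16+1/24\le f(x)-1/8$.

Under the second alternative, $\|Z\hat g\|\le4$ with probability at least $1/2$. On this event, comparing eigenvalues gives

$$\|\hat g-\hat H\hat H^+\hat g\|\le4\sqrt2,\qquad\|\hat H^+\hat g\|\le4\sqrt2/k .$$

Recall that $\hat H^+=0$ in Option I. In both options, $\|s\|\le5$ and $\|\nabla q_x(s)\|\le8\sqrt2+1/32\le12$. By (2), the gradient test in Step 4 is passed. If the value test fails, then $q_x(s)\ge1023$. The identity

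$$q_x(-s)=2\langle\nabla q_x(s),s\rangle-3q_x(s)$$

and (2) then show that Step 5 lowers $f$ by at least one.

Consider the potential $1+f(x)-\inf f$, set to zero at termination. It never increases, and each round lowers it by at least $1/8$ in conditional expectation. Since $\Delta=1024T$ in our units, the expected number of rounds is $\mathcal O(T)$. Each round costs $\mathcal O(d\sqrt k)$ queries in conditional expectation. Option II spends a further $\mathcal O(d^2(1+T/k))$ on Hessians. Any returned point is an $\epsilon$-solution by Lemma D.1. ∎

## F Proofs of the Lower Bounds

We first construct a hard family supported in a small Euclidean ball.

**Proposition F.** *Let $\kappa<\infty$ and $C\log^2d\le T\le\min\{\kappa^3,e^{d/C}\}$. There is a random $C^3$ function $f$ on $\mathbb R^d$ with the following properties.*

1. *$f(0)=0$, $f\ge-CT$, and $\|\mathrm D^jf\|\le C\kappa^{3-j}$ for $j=1,2,3$.*
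2. *Outside the ball of radius $C\kappa$ about the origin, $f$ equals a fixed constant that is at least $T$.*
3. *Let each query return a value and one directional derivative. An algorithm making at most $c\min\{dT\sqrt\kappa,\ d^{4/3}T+d^2\}$ queries finds a point with $f<T$ and $\|\nabla f\|\le c$ with probability at most $1/4$.*

### F.1 Many linear systems with one matrix

Let $a,n$ be integers with $a\ge C\log^2n$ and $m:=n/a\ge C$. Draw $A\sim\mathcal W_a$, and independently a matrix $B\in\mathbb R^{n\times a}$ with independent columns $b_i\sim N(0,I/a)$. Put

$$H=\frac n{a^2}A,\qquad v_i=H^{-1}b_i .$$

**Lemma F.1.** *There are absolute constants $C_0,\varrho>0$ for which the event*

$$\mathcal G=\big\{C_0^{-1}I\preceq H\preceq C_0m^2I,\quad\|H^{-1/2}B\|\le C_0,\quad\min_i\|v_i\|\ge2\varrho\big\}$$

*has probability at least $1/2$.*

*Proof.* The spectral bounds follow from (P1) and (P2). Since $\mathbb E\operatorname{tr}H^{-1}=a$, Markov's inequality and the first part of (P2) give the bound on $H^{-1/2}B$.

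The matrix $A$ is a square Wishart matrix plus a positive semidefinite matrix of rank $2a+1$. By interlacing and (P2) with $j=3a+1$, the matrix $H$ has $a$ eigenvalues below $C$ with probability at least $0.99$. Given such an $H$, each $\|v_i\|^2$ stochastically dominates $c\chi_a^2/a$. A union bound of size $ae^{-ca}$ finishes the proof. ∎

A *measurement* is the exact value of an adaptively chosen linear functional of $A$.

**Lemma F.2.** *Fix a set $\mathcal I$ of $s\le a$ indices. An observer is given $v_i$ for $i\in\mathcal I$ and $b_i$ for $i\notin\mathcal I$. It makes at most $N$ measurements, starting with $\operatorname{tr}A$ and the coordinates of $Hv_i$ for $i\in\mathcal I$. Let $\mathcal F$ be its information, and let $M=(a+s)\,\mathbb E[A^{-1}\mid\mathcal F]$.*

*(a) For $\lambda\ge9$, the expected number of eigenvalues of $M$ that are at least $\lambda$ is at most $(12N/n+2sm)/\lambda$.*

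*(b) For any $\mathcal F$-measurable vector $x$, we have $\Pr\big(x^\top H^{-1}x>50\,x^\top Mx/m\big)\le e^{-\sqrt a}$.*

*Proof.* Put $\alpha=a+s$ and $\nu=\alpha+(n+1)/2$.

*The posterior.* Each change of variables from $b_i$ to $v_i$ contributes a Jacobian $\det H$. Given the initial data, the density of $A$ is therefore proportional to

$$\det(A)^\alpha e^{-\operatorname{tr}A}\prod_{i\in\mathcal I}e^{-a\|Hv_i\|^2/2}.$$

Given the past, each measurement is a fixed linear functional. By induction and Fubini's theorem, the posterior is this density restricted to the affine slice consistent with the answers. The exponential factors are constant on that slice. So the posterior density is proportional to $w(A)=\det(A)^\alpha\mathbf 1_{A\succ0}$.

(a) Fix the transcript. Let $\mathcal L$ be the span of the symmetric measurement matrices, and let $D=\dim\mathcal L\le N$. Define

$$h(Y)=\int_{\mathcal L^\perp}w(Y+E)\,dE .$$

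The function $w$ is $C^1$ and log-concave. Its slices are bounded because $I\in\mathcal L$. Differentiation under the integral gives $M=\nabla\log h(A)$. The function $h$ is invariant under translations by $\mathcal L^\perp$ and homogeneous of degree $\nu n-D$. Hence

$$M\in\mathcal L,\qquad\langle M,A\rangle=\nu n-D .$$

Let $p(z)\propto h(z)e^{-\operatorname{tr}z}$ be the density of the projection of $\mathcal W_\alpha$ onto the fixed subspace $\mathcal L$. It is log-concave by (P3). Let $y$ be the projection of $A$, and put $S=M-I=\nabla\log p(y)$. Using log-concavity twice,

$$p(z)\,e^{-\langle S,z-y\rangle/2}\le\sqrt{p(z)p(y)}\le p\Big(\frac{z+y}2\Big).$$

Integrate over $z\in\mathcal L$ and apply (P1). This gives

$$-\nu\log\det\frac{I+M}2\le D\log2-\frac12\langle S,A\rangle .$$

Now average over transcripts. Since $\mathbb E\operatorname{tr}A=(\nu-s)n$, we have $\mathbb E\langle S,A\rangle\ge-N$. Also $\mathbb E\operatorname{tr}(M-I)=sm$ and $\nu\ge n/2$. With $g(\lambda)=\frac{\lambda-1}2-\log\frac{1+\lambda}2$, we obtain

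$$\mathbb E\sum_jg(\lambda_j(M))\le\frac{3N}n+\frac{sm}2 .$$

The claim follows because $g\ge0$, and $g(\lambda)\ge\lambda/4$ for $\lambda\ge9$.

(b) Assume $x\ne0$, and put $Y=\log x^\top A^{-1}x$ and $V=-\alpha\log\det A$. For every symmetric $E$,

$$|\mathrm DY[E]|^2\le\|A^{-1/2}EA^{-1/2}\|_F^2=\alpha^{-1}\mathrm D^2V[E,E].$$

By (P3) on the slice, the conditional law of $Y$ satisfies the hypothesis of (P4). Take $r=3$. A median of a nonnegative variable is at most twice its mean, $2e^3<50$, and $\mathbb E[H^{-1}\mid\mathcal F]\preceq M/m$. These facts give the claim. ∎

Consider the following game with $P$ stages. The player knows $B$. At the start of each stage, an independent uniform index $i\in\{1,\dots,a\}$ is announced. A *move* is a measurement or a guess $x\in\mathbb R^n$. A guess with $\|x-v_i\|<\varrho$ ends the stage and reveals $v_i$. Any other guess is rejected.

**Lemma F.3.** *There is an absolute $\delta\in(0,1)$ with the following property. If $P\le\delta a$, then conditionally on $\mathcal G$, any player finishes within $\delta nmP$ moves with probability at most $1/10$.*

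*Proof.* In such a play, every stage begins within $\delta n^2$ moves, and at least half of the stages take at most $2\delta nm$ moves. Call a stage *quick* if it has both properties. By Markov's inequality and Lemma F.1, it suffices to show that $\Pr(\mathcal G\text{ and stage }k\text{ is quick})\le1/40$ for every $k$.

Fix the player's seed and the indices of the stages before $k$. Let $\mathcal I$ be the set of these indices. The observer of Lemma F.2 learns $B$ and can referee the first $k-1$ stages. It simulates them for at most $\delta n^2$ moves. If they finish, then for *each* $i\le a$ it restarts from the state reached, announces $i$, and simulates at most $2\delta nm$ further moves, rejecting every guess. In total $N\le5\delta n^2$.

Call $i$ *hit* if one of these further guesses is within $\varrho$ of $v_i$. The probability to be bounded is at most $a^{-1}\mathbb E[\mathbf 1_{\mathcal G}\cdot\#\text{hits}]$.

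Let $\Pi$ project onto the eigenvectors of $M$ with eigenvalue at least $\theta m$, where $\theta$ is a small absolute constant and $m\ge9/\theta$. Lemma F.2(a) gives

$$\mathbb E\operatorname{rank}\Pi\le62\,\delta a/\theta .$$

On $\mathcal G$ we have $\|H^{-1}B\|\le C$, so only guesses with $\|x\|\le C$ matter. Put $x'=(I-\Pi)x$. By Lemma F.2(b), outside an event of probability $n^2e^{-\sqrt a}\le1/80$, all such guesses satisfy $x'^\top H^{-1}x'\le C\theta$.

Suppose $\|x-v_i\|<\varrho$ and $\|\Pi v_i\|\le\varrho/2$. Then $v'=(I-\Pi)v_i$ has norm at least $3\varrho/2$, and $\|x'-v'\|<\varrho$. Consequently,

$$\tfrac34\varrho^2\le\langle x',v_i\rangle\le(x'^\top H^{-1}x')^{1/2}(v_i^\top Hv_i)^{1/2}\le C\sqrt\theta .$$

This is impossible for small $\theta$. So every hit has $\|\Pi v_i\|>\varrho/2$, and

$$\#\text{hits}\le4\varrho^{-2}\|\Pi H^{-1}B\|_F^2\le C\operatorname{rank}\Pi .$$

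Choosing $\delta$ small relative to $\theta$ completes the proof. ∎

### F.2 A function that poses the systems in order

**Parameters.** Let $n=\lfloor d/6\rfloor$ and $r_j=10^j$. Put $\tau_0=1$ and $\tau_j=r_{j-1}^3$ for $j\ge1$. Let $J$ be maximal with $\tau_J\le T$, and set

$$m_0=\min\Big\{\sqrt\kappa,\ \max\big\{(\delta n)^{1/3},\ \delta n/\tau_J\big\}\Big\},\qquad a=\lceil n/m_0\rceil,\qquad m=n/a,\qquad R=50\kappa .$$

Let $P=\tau_{j_*}$ be the largest $\tau_j$ that is at most $\min\{\tau_J,m^2\}$.

If $m_0\le\delta n/\tau_J$, then $P\le\tau_J\le\delta a$. Otherwise $m^3\le\delta n$, and $P\le m^2\le\delta a$. Also $a\ge\min\{n^{2/3},\tau_J\}$. So Section F.1 applies when the constant in Proposition F is large. We have $5r_J\le R$ and $m^2\le\kappa$, and $nm\tau_J$ has the order of the query bound in Proposition F.

The variables are a *time* $t\in\mathbb R$, a vector $z$ of dimension $d-3n-a-1\ge n$, and $w=(x,u)\in\mathbb R^n\times\mathbb R^a$. Time is an ordinary coordinate, which an algorithm may set as it likes.

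Fix a smooth $\psi$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$, with $-\psi'$ a symmetric unimodal bump. Then $\min\{\psi,1-\psi\}\le|\psi'|$.

**Wells.** A *well* has a center $o$, a radius $r$ and a weight $\omega\ge0$. It contributes the term $\omega\,[1-\psi(\|z-o\|/r)]$. We identify it with the open ball of radius $r$, and call the closed ball of radius $r/2$ its *core*.

At every time one well is *active*, and the others are *parked*. At time $-T$ there is a single well, with center $0$, radius $r_J$ and weight $r_J+2$. The active well gains weight at rate $2$, in addition to the transfers below.

An operation of a given duration interpolates the named quantities between their old and new values. It uses a rescaled copy of a fixed smooth monotone step that is flat at both ends. Each symbol $\xi$ below denotes a new independent vector, uniform in the unit ball of the $z$-space.

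For $j\ge1$, the procedure $\mathrm{Run}(j,p)$ starts with an active well of radius $r_j$ and has these steps.

0. *Refresh.* If $j=j_*$, wait for time $P$.
1. *Spawn.* Split the active well into a parked copy and an active copy of weight $r_j$, preserving the total weight. Let $p'$ be their center. Shrink the active radius to $r_{j-1}$.
2. Execute $\mathrm{Run}(j-1,p')$ exactly $\tau_j/\tau_{j-1}$ times.
3. *Absorb.* Transfer all the weight of the parked copy to the active well, and delete the copy.
4. *Move* the active center to $p+4r_j\xi$.
5. *Inflate* the active radius to $r_j$.

Steps 1, 3, 4 and 5 each last $r_j$. The procedure $\mathrm{Run}(0,p)$ is called a *leaf*. It consists of five unit intervals, and it moves the active center to $p+4\xi$ during the third.

Execute $\mathrm{Run}(J,0)$ from time $0$. Let $t_*$ be its finishing time, and put $L=2t_*+T+2$. Outside $[-T,L]$, let the weight level off smoothly within unit time.

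A run of level $j$ contains $\tau_j$ leaves. It lasts at most $C\tau_j$, because $\sum_jr_j/\tau_j<\infty$. In particular $L\le CT$. All durations, radii and weights are deterministic. We record three properties.

**(W1)** *After the spawn in a run, every well created in that run stays in the core of its parked copy until the copy is deleted.* By induction and convexity, each subrun stays within distance $5r_{j-1}=r_j/2$ of $p'$. Likewise, all wells lie within distance $5r_J\le R$ of the origin.

**(W2)** *A well of radius $r$ satisfies $|\omega^{(i)}|\le Cr^{3-i}$ for $0\le i\le3$, and $\|o^{(i)}\|+|r^{(i)}|\le Cr^{1-i}$ for $1\le i\le3$.* All wells handled in Steps 0, 1, 3, 4 and 5 at level $j$ have radius in $[r_{j-1},r_j]$. Their weight comes from the enclosing spawn and the time elapsed since, so it is at most $C\tau_{j+1}$. At the top level it is at most $CT\le Cr_J^3$.

**(W3)** *On $[-T,t_*]$, the active well satisfies $\omega\ge r$ and $0\le r\omega'\le C\omega$.* It is spawned with weight $r_j$, and a completed subrun only adds weight. Outside an absorption, $\omega'=2$. During an absorption at level $j$, we have $\omega\ge\tau_j$ and $\omega'\le Cr_j^2$.

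**Matrices and gates.** Each run of level $j_*$ is a *phase*. It receives an independent pair $(H,B)$ conditioned on $\mathcal G$, and each of its $P$ leaves receives an independent uniform index $i\le a$. Define

$$\mathcal H=\begin{pmatrix}H&-B\\-B^\top&(2C_0^2+1)I\end{pmatrix}.$$

On $\mathcal G$ we have $2|x^\top Bu|\le\frac12x^\top Hx+2C_0^2\|u\|^2$. Hence $cI\preceq\mathcal H\preceq\bar hI$ for a deterministic $\bar h=Cm^2$.

Let $\mathcal H(t)$ start at the matrix of the first phase. During each later refresh it interpolates to the matrix of the new phase, and otherwise it is constant. If there is more than one phase, then $P\ge m^2/1000$. So $\|\mathcal H^{(j)}(t)\|\le Cm^{2-2j}$ for $j\le3$.

In a leaf with index $i$, a vector $\alpha(t)$ goes from $0$ to $e_i$ during the first interval and returns during the fifth. A scalar $\beta(t)$ goes from $0$ to $1$ during the second interval and returns during the fourth. Both vanish outside leaves. Let $\Psi=\psi(\|z-p\|/r_1)$, where $p$ is the center of the parked well that immediately encloses the leaf. Since $\tau_1=1$, that well serves only one leaf. Put

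$$G=1-\beta(t)\big[1-\psi(\|x-v_i\|/\varrho)\big],$$

$$Q=\frac{\bar h}2\|w\|^2-\frac12\,\psi\Big(\frac{\|w\|}{m^2}\Big)\,w^\top\big(\bar hI-\mathcal H(t)\big)w+\Lambda\Big(\sqrt{1+\|u-\Psi\alpha(t)\|^2}-1\Big).$$

Let $\phi(t)=-t$ for $t\le t_*$, and let $\phi'$ rise smoothly from $-1$ to $1$ on $[t_*,t_*+1]$ and then stay at $1$. Finally, define

$$\begin{aligned}F(t,z,w)={}&\phi(t)+\sum_{\text{parked}}\omega\Big[1-\psi\Big(\frac{\|z-o\|}r\Big)\Big]+\omega_{\rm act}\Big[1-G\,\psi\Big(\frac{\|z-o_{\rm act}\|}{r_{\rm act}}\Big)\Big]\\&+\eta Q+L\Big[1-\psi\Big(\frac{\|w\|}R\Big)\Big].\end{aligned}$$

We choose absolute constants in this order: $\Lambda$ large, $\eta$ small, and the constant $\epsilon_0$ below small. We may then assume that $m$ is large.

**Lemma F.4.** *The function $F$ is smooth, $F(0)=0$ and $F\ge T-L$. Moreover:*

*(a) $\|\mathrm D^jF\|\le CR^{3-j}$ for $0\le j\le3$, on the set where $|t|\le2L+R$ and $\|w\|\le4R$.*

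*(b) If $F<T$, then $-T<t<L$, $\|w\|<R$, and $z$ lies in a well.*

*(c) If $-T<t<t_*$, then $\|\nabla F\|>\epsilon_0$.*

*Proof.* At a spawn, the two profiles agree to infinite order. At a deletion, the weight vanishes to infinite order. So $F$ is smooth. All terms other than $\phi$ are nonnegative and vanish at the origin, and $\phi\ge-t_*-1\ge T-L$.

(a) By (W1), the transition shells of the parked wells are disjoint. So at any point at most three well terms have a nonzero derivative, and (W2) bounds them. The total weight is at most $CT\le CR^3$. The gate acts only on a well of radius one. The cutoff term in $Q$ has size $\mathcal O(m^6)$ and varies on the scale $m^2\le R$ in both $t$ and $w$. The remaining terms are immediate.

(b) We have $\phi\ge T$ outside $(-T,L)$, and $\phi+L\ge T$ everywhere. If $t\in(-T,L)$ and $z$ lies in no well, then $F\ge-t+2(t+T)\ge T$.

(c) Suppose $\|\nabla F\|\le\epsilon_0$.

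*Step 1: the term $Q$ has little effect on the slope in time.* Both cutoffs in $\|w\|$ contribute nonnegatively to the radial derivative. Thus

$$\langle\nabla_wF,w\rangle\ge c\eta\|w\|^2-C\|w\| .$$

So $\|w\|\le C/\eta$, and both cutoffs equal one near the point. During a refresh, the negative term in this inequality is absent. Then $\|w\|\le C\epsilon_0/\eta$ and $|\partial_tQ|\le C\|w\|^2$. At other times, $|\partial_tQ|\le\Lambda\|\alpha'\|$. In all cases $|\eta\,\partial_tQ|\le1/4$.

*Step 2: the gate is open.* Suppose $\beta(t)>0$ and $z$ lies in the active well. Then $\Psi=1$ and $\alpha=e_i$. Put $w_*=(v_i,e_i)$ and $s=\|u-e_i\|$. The $x$-part of $\mathcal Hw_*$ is zero, and its $u$-part has norm at most $C_1=3C_0^2+1$. The gate contributes a nonnegative multiple of $x-v_i$ to $\nabla_xF$. Therefore, for $\Lambda\ge2C_1$,

$$\frac{\epsilon_0}\eta\|w-w_*\|\ \ge\ c\|w-w_*\|^2-C_1s+\frac{\Lambda s^2}{\sqrt{1+s^2}}\ \ge\ c\|w-w_*\|^2-\frac{C_1^2}\Lambda .$$

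Our choice of constants gives $\|x-v_i\|<\varrho/2$, so $G=1$ near the point. If $\beta(t)=0$, or if $z$ is outside the active well, the gate does not affect $\nabla F$ either. We may therefore replace $G$ by $1$.

*Step 3: the slope in time is far from zero.* Let $\omega,o,r,\psi,\psi'$ refer to the active well at the given point. Inside that well, (W1) shows that the only other contribution to $\nabla_zF$ comes from the concentric copy during a spawn. It points in the same direction as the active contribution. Hence $\omega|\psi'|/r\le\epsilon_0$, which also holds trivially outside the well. By (W2) and (W3),

$$|\omega\,\partial_t\psi|\le C\epsilon_0,\qquad\omega'\min\{\psi,1-\psi\}\le C\epsilon_0 .$$

The parked wells do not move, and they lose weight at total rate $\omega'-2\ge0$. So for some $\vartheta\in[0,1]$,

$$\big|\partial_tF-\big(-1+\omega'(1-\psi)-\vartheta(\omega'-2)\big)\big|\le\tfrac14+C\epsilon_0 .$$

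If $\psi\ge1/2$, this gives $\partial_tF\le-1/2$. If $\psi<1/2$, it gives $\partial_tF\ge1/2$. Both contradict $\|\nabla F\|\le\epsilon_0$. ∎

Thus a point with $F<T$ and $\|\nabla F\|\le\epsilon_0$ has $t\ge t_*$, and its $z$ lies in the only remaining well. Call a point with these last two properties *terminal*.

**Lemma F.5.** *An algorithm making $N\le cnm\tau_J$ queries to $F$, each returning a value and one directional derivative, outputs a terminal point with probability at most $1/4$.*

*Proof.* Treat the output as one more query. We build a simulator that plays one game of Lemma F.3 for each phase, with the leaves as stages. The *frontier* is the first unfinished leaf. The vectors $\xi$ drawn before it are *known*, and the rest are *unknown*. When the time coordinate of a query lies in the frontier leaf, the simulator first submits its $x$ as a guess, and advances the frontier if the guess succeeds.

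At times after the move in the frontier leaf, call a well *hidden* unless it was parked before that move. We claim that the center of a hidden well of radius $r$ contains an unknown $\xi$ with coefficient at least $2r$.

Indeed, all centers are combinations of the $\xi$'s with deterministic nonnegative coefficients. Between moves, the active center contains the latest $\xi$ with coefficient at least $4r$. During a later move, it is a convex combination of two such centers, one of which has weight at least $1/2$. A newly parked well copies the active one. This proves the claim. By comparing volumes, a fixed $z$ lies in a given hidden well with probability at most $2^{-n}$.

The simulator answers as if $z$ were outside every hidden well. The gates and indices of later leaves then have no effect, since their active profiles and their factors $\Psi$ vanish. During the move of the frontier leaf, a rejected guess gives $G=0$ to first order, so the moving center has no effect either. Earlier gates use only revealed vectors $v_i$. What remains is affine in the matrices $H$ of at most two phases, with known coefficients. So each query costs at most five game moves, and the simulator never reads an unknown $\xi$.

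Given the simulated past, the unknown vectors therefore remain independent and uniform. At most $J+1$ wells exist at one time. The probability that some query lies in a hidden well is at most $(N+1)(J+1)2^{-n}\le1/20$, because $T\le e^{d/C}$. Outside this event, the simulation agrees with the true run, and a terminal output requires that all games be finished.

Choose $c$ so that $5(N+1)\le\delta nm\tau_J/2$. If all $\tau_J/P$ games are finished, at least half of them were finished within $\delta nmP$ moves. For any one game, the other phases and the $\xi$'s are independent private randomness of the player. By Lemma F.3 and Markov's inequality, this happens with probability at most $1/5$. ∎

### F.3 Fitting the function into a small ball

The time axis can have length of order $R^3$. We wind it into a ball of radius $\mathcal O(R)$.

*Proof of Proposition F.* Put $S=\max\{1,2L/R\}$. Consider the curve

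$$\gamma(\tau)=n^{-1/2}\big(e^{\mathrm i\theta_1\tau}-1,\dots,e^{\mathrm i\theta_n\tau}-1\big)\in\mathbb C^n\subset\mathbb R^{2n+1},\qquad\theta_j\in[1,2].$$

We can fix the frequencies so that

$$\|\gamma(\tau)-\gamma(\tau')\|\ge c\min\{1,|\tau-\tau'|\}\qquad\text{for }|\tau|,|\tau'|\le2S .$$

To see this, write $s=\tau-\tau'$. The squared distance is $\frac2n\sum_j(1-\cos\theta_js)$, so the bound always holds for $|s|\le1$. For $|s|\ge1$, independent uniform frequencies have $\mathbb E\cos\theta_js\le0.96$. Hoeffding's inequality on a grid of $\mathcal O(S)$ values of $s$ gives the bound with positive probability, since $S\le Ce^{d/C}$.

The speed of $\gamma$ lies in $[1,2]$, and $\|\gamma^{(j)}\|\le2^j$. Hence, for a small absolute $\delta_0$, the formula

$$p=\gamma(\tau)+e,\qquad e\perp\gamma'(\tau),\quad\|e\|<2\delta_0,\quad|\tau|<2S,$$

defines smooth coordinates on an open tube. Indeed, two representations of $p$ would have $|\tau-\tau'|\le C\delta_0$, and $\|p-\gamma(\cdot)\|^2$ is strictly convex on such an interval. Implicit differentiation of $\langle p-\gamma(\tau),\gamma'(\tau)\rangle=0$ gives

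$$\nabla\tau=\frac{\gamma'}{\|\gamma'\|^2-\langle e,\gamma''\rangle},\qquad\nabla\|e\|^2=2e .$$

In particular $\|\nabla\tau\|\ge c$, and the first three derivatives of $\tau$ and $e$ are bounded by absolute constants.

Let $y$ range over the $(z,w)$-space, so that $(p,y)\in\mathbb R^d$. Put

$$\chi=\psi(\|e\|/\delta_0)\,\psi(|\tau|/S)\,\psi(\|y\|/4),$$

extended by zero off the tube. With a large absolute constant $\Lambda'$, define

$$f(Rp,Ry)=\chi\cdot\big[F(R\tau,Ry)+\Lambda'R^3\|e\|^2\big]+(1-\chi)R^3 .$$

Properties 1 and 2 follow from Lemma F.4 and the chain rule.

Where $0<\chi<1$, the bracket is at least $T$. For the cutoffs in $\tau$ and $y$, this is Lemma F.4(b). For the cutoff in $e$, it follows from $F\ge T-L$ and $\Lambda'R^3\delta_0^2/4\ge L$. So $\chi=1$ on the open set $\{f<T\}$.

On that set, $e\perp\nabla\tau$ gives $\|\nabla f\|\ge c\|\nabla F\|$. A point as in Property 3 therefore yields a terminal point of $F$. One query to $f$ can be answered by one query to $F$, so Lemma F.5 completes the proof. ∎

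### F.4 Proof of Theorem 4.3

The upper bound follows from Theorems 4.1(b) and 4.2 and Markov's inequality.

For the lower bound, if $\kappa=\infty$, first replace it by $d^2+T$. This does not change the order of (3). For absolute constants $A_1,\dots,A_4$, put

$$\beta=A_2\sqrt{\epsilon/\rho},\qquad\alpha=\rho\beta^3/A_1,\qquad\kappa'=\kappa/A_3,\qquad T'=T/A_4 .$$

Let $f_0$ come from Proposition F with parameters $\kappa'$ and $T'$. Identify $\mathrm T_{x_0}\mathcal M$ with $\mathbb R^d$, and define

$$f(\operatorname{Exp}_{x_0}s)=\alpha f_0(s/\beta).$$

Since $\kappa\sqrt{\epsilon/\rho}\le K^{-1/2}$, a large $A_3$ ensures that the right side is constant outside a ball well inside the range of Lemma C.1 and the injectivity radius. Extend $f$ by that constant. The lemma, which is not needed when $K=0$, gives

$$\|\nabla^jf\|\le\frac{C\rho}{A_1}(\kappa'\beta)^{3-j},\qquad j=1,2,3. \tag{6}$$

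Choose the constants in order:

1. $A_1$ so that the prefactor in (6) is at most $\rho$.
2. $A_2$ so that $\|\operatorname{grad}f\|\le\epsilon$ implies the gradient bound in Property 3. This is possible because $\alpha/\beta=A_2^2\epsilon/A_1$.
3. $A_3\ge A_2$ as required above. Then (6) also gives $\|\operatorname{Hess}f\|\le\kappa\sqrt{\rho\epsilon}\le\ell$.
4. $A_4\ge A_3^3$ so that the initial gap, at most $C\alpha T'$, is at most $\Delta$.

When the constant in the theorem is large, the hypotheses of Proposition F hold and $\alpha T'>\sqrt{\epsilon^3/\rho}$. So $f$ satisfies Assumptions 4.1 and 4.2, and each of its $\epsilon$-solutions gives a point as in Property 3. An algorithm with fewer queries than a small multiple of (3) succeeds on this distribution with probability at most $1/4$. ∎

### F.5 Proof of Theorem 4.4

The upper bound follows from Theorems 4.1(b) and 4.2 with $K=1$.

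For the lower bound, let $k=\lceil d^{1/9}\rceil$, $b=\lfloor d/(2k)\rfloor$ and $r=b^{1/4}$. On each hyperbolic plane, choose a Busemann function that vanishes at the corresponding coordinate of $x_0$. Its gradient has norm one, and its second and third covariant derivatives have norm at most two.

Form $k$ disjoint blocks of $b$ planes. Let $\Phi_j$ be $b^{-1/2}$ times the sum of the Busemann functions in block $j$. The map $\Phi:\mathcal M\to\mathbb R^k$ has orthonormal component gradients. For a unit vector $u$, the higher derivatives of $\langle u,\Phi\rangle$ are block diagonal over the planes. Hence

$$\|\nabla^2\Phi\|,\ \|\nabla^3\Phi\|\le2b^{-1/2}=2r^{-2}.$$

Scale Proposition F in dimension $k$ as in Section F.4, with $\kappa'=cr/\sqrt\epsilon$ and $T'=c\log^3d$. Its hypotheses hold for large $d$. We obtain a hard function $h$ with gap at most one and $\|\mathrm D^jh\|\le r^{3-j}/9$ for $j=1,2,3$. Then $f=h\circ\Phi$ satisfies

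$$\|\nabla^3f\|\le\tfrac19\big(1+3r\cdot2r^{-2}+r^2\cdot2r^{-2}\big)\le1,\qquad\|\operatorname{grad}f\|=\|(\nabla h)\circ\Phi\| .$$

A value and a gradient of $f$ can be computed from $k$ queries of the kind allowed in Proposition F. The number of gradient queries required is therefore at least

$$\frac ck\min\{kT'\sqrt{\kappa'},\ k^2\}\ \ge\ c\min\{\sqrt r,\ k\}\ =\ \Omega(d^{1/9}).\qquad∎$$
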